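# THE EXACT PRICE OF THE GOLDENSHLUGER-LEPSKI RULE IN WARPED BASES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalization and the Goldenshluger-Lepski (GL) method satisfy oracle inequalities of the same form for warped projection estimators. We ask how the two rules are related, and which is better when constants are taken into account. We show that the GL rule with squared norms is penalization applied to a truncated contrast. We then compute the optimal leading constant of its oracle inequality, for every calibration off one critical line, whether the design distribution is known or not. We do the same for the GL rule with unsquared norms. Above the minimal threshold, the constant always exceeds 2, whereas penalization reaches 1. A loss persists for kernel estimators. In Gaussian kernel density estimation, no GL rule whose threshold dominates the variance has a leading constant below 1.33. For such rules, this answers negatively a question of Lacour, Massart and Rivoirard.

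**Keywords:** Goldenshluger-Lepski method. Model selection. Sharp oracle inequality. Warped bases.
**AMS Subject Classification:** 62G05, 62G07, 62G08.

## 1. Introduction

**1.1. Statistical framework.** We observe independent copies $(X_i,Y_i)_{1\le i\le n}$ of a pair satisfying
$$Y_i=f(X_i)+\varepsilon_i .$$
The function $f$ is bounded. The noise is centered and independent of the design, with variance $\sigma^2>0$ and a finite fourth moment. The design has a positive density $g$ on an interval, and c.d.f. $G$. Following Kerkyacharian and Picard (2004) [9], one estimates $h=f\circ G^{-1}$ by projection, and composes the result with $G$ or with an empirical c.d.f.

Chagny (2013) [5] selects the dimension in two ways: by penalization, and by a rule adapted from Goldenshluger and Lepski (2011) [7]. She obtains the same risk bound for both, up to numerical constants. Our purpose is to find the best possible constants, and so to decide between the two rules.

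**1.2. Motivation.** Penalization is well understood. The minimal penalty is the variance term, and twice this penalty is asymptotically efficient: see Shibata (1981) [12], Birgé and Massart (2007) [3], and the survey of Arlot (2019) [1].

Less is known about the GL method, which uses a threshold inside its pairwise comparisons and a penalty outside them. Write these as $a$ and $b$ times the variance. For kernel density estimation with $a=b$, Lacour and Massart (2016) [10] prove that $a=1$ is critical. Their oracle constant for $a>1$ diverges as $a\downarrow1$. They suggest decoupling $a$ and $b$, with $b$ twice the critical value, and leave the analysis open. The choice $b=2a$ already appears in [5], for a technical reason. Lacour, Massart and Rivoirard (2017) [11, Section 3.2] ask whether the GL method can achieve leading constants $1+\epsilon$.

Two older ideas are close to ours. First, Mallows' criterion can be written as a pairwise comparison rule: see Birgé (2001) [2] and Spokoiny and Willrich (2019) [13]. Second, rules that balance bias against variance can oversmooth: see Hall and Titterington (1987) [8]. Blanchard, Hoffmann and Reiß (2018) [4] bound the risk of such a balanced oracle by twice the optimal risk.

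**1.3. Strategy and results.** We obtain the following optimal constants for the quadratic risk.

| Rule | Calibration | Constant |
|---|---|---|
| Penalization | $b>1$ | $\max\{b-1,\ 1/(b-1)\}$ |
| GL, squared norms | $a>1$, $b>0$ | $\max\{a+1,\ a+b-1\}$ |
| GL, squared norms | $a<1<b$ | $\max\{b-1,\ 1/(b-1)\}$ |
| GL, squared norms | $a<1$, $b\le1$ | $\infty$ |
| GL, norms | $a>1$, $b>0$ | $\max\{a+1,\ (\sqrt a+\sqrt b)^2-1\}$ |
| GL, norms | $a<1$ | $\infty$ |

The bound in the first line is classical in Gaussian models [1, 3], and serves as a benchmark. The proofs replace the usual triangle inequalities by a two-sided control of the contrast, followed by a deterministic optimization. For kernels, we build targets whose remaining bias is just too small for any GL comparison to detect.

**1.4. Organization of the paper.** Section 2 treats a known design distribution, and Section 3 an unknown one. Section 4 concerns kernel estimators. All proofs are in Section 5.

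## 2. Case of known design c.d.f.

**2.1. Models and estimators.** Let $S_m\subset L^2([0,1])$ be the space of real trigonometric polynomials of degree at most $m$. It has dimension $D_m=2m+1$ and the usual orthonormal basis $(\varphi_j)_{j\le D_m}$. The index ranges over $\mathcal M_n=\{1,\dots,N\}$, where $N=N_n\to\infty$ and $D_N\le n$. With $U_i=G(X_i)$, set
$$\hat h_m=\sum_{j=1}^{D_m}\Big(\frac1n\sum_{i=1}^nY_i\varphi_j(U_i)\Big)\varphi_j,\qquad \hat f_m=\hat h_m\circ G .$$
The loss is $\ell_m=\int(\hat f_m-f)^2g$. Let $h_m$ be the projection of $h$ on $S_m$, and put
$$\tau^2=\mathbb E[Y_1^2],\quad v_m=\tau^2\frac{D_m}n,\quad B_m=\|h-h_m\|^2,\quad R_m=B_m+v_m,\quad R_n^*=\min_{m\in\mathcal M_n}R_m .$$
As in the theorems of [5], the rules are allowed to use $\tau^2$.

**2.2. Selection rules.** For $q\in\{1,2\}$, $a\ge0$ and $b>0$, define
$$A(m)=\max_{m'\in\mathcal M_n}\Big(\|\hat h_{m'}-\hat h_{m\wedge m'}\|^q-(av_{m'})^{q/2}\Big)_+,\qquad \hat m=\arg\min_{m\in\mathcal M_n}\big\{A(m)+(bv_m)^{q/2}\big\}.\tag{1}$$
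Ties are broken by taking the smallest index. The rules of [5, 10] have $q=2$, while [7] uses unsquared norms.

The contrast of $\hat h_m$ is $\gamma(m)=-\|\hat h_m\|^2$. The penalized index $\tilde m$ minimizes $\gamma(m)+bv_m$. It is the case $q=2$, $a=0$ of (1).

**Proposition 1.** *Let $q=2$ and $\gamma_a=\min_m\{\gamma(m)+av_m\}$. For every sample,*
$$\hat m=\arg\min_m\big\{\max(\gamma(m),\gamma_a)+bv_m\big\}.$$
*In particular $\hat m\le\tilde m$, with equality if $\gamma(\tilde m)\ge\gamma_a$.*

Thus the pairwise comparisons amount to putting a floor under the contrast.

**2.3. Main results.** For $a\ne1$, let
$$\kappa_q(a,b)=\begin{cases}\max\{a+1,\ (a^{q/2}+b^{q/2})^{2/q}-1\}&\text{if }a>1,\\ \max\{b-1,\ 1/(b-1)\}&\text{if }q=2\text{ and }a<1<b,\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Assume $\kappa_q(a,b)<\infty$, and let $\eta>0$. There is a constant $C$, depending only on $a,b,\eta,\|f\|_\infty,\sigma$ and $\mathbb E[\varepsilon_1^4]$, such that*
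$$\mathbb E[\ell_{\hat m}]\le(\kappa_q(a,b)+\eta)\min_mR_m+\frac Cn .$$
*The minimum is over $\mathcal M_n$ if $a>1$ or $a=0$. If $0<a<1$, it is over the indices with $D_m\le(1-a)D_N/2$.*

Let $\mathcal H$ be the set of bounded functions $h$ such that $nR_n^*\to\infty$ and $nR_n^*=o(N)$. When $N\asymp n$, it contains every bounded function that is not a trigonometric polynomial. For $h\in\mathcal H$, we shall see that $R_n^*\sim\min_m\mathbb E[\ell_m]$.

**Theorem 3.** *For $q\in\{1,2\}$, $a\neq1$ and $b>0$,*
$$\sup_{h\in\mathcal H}\ \limsup_{n\to\infty}\frac{\mathbb E[\ell_{\hat m}]}{R_n^*}=\kappa_q(a,b).$$
*The supremum is unchanged if $h$ is required to be periodic and $\mathcal C^\infty$. Moreover, if $q=2$ and $a<1<b$, then $\mathbb P(\hat m=\tilde m)\to1$ for every $h\in\mathcal H$.*

These statements have the following consequences.

- For $a>1$, the constant exceeds 2. It stays bounded as $a\downarrow1$, and it is finite for every $b>0$, even below the minimal penalty.
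- For $q=2$ and $a=b>1$, the GL constant is $\max\{b+1,2b-1\}$. It is smaller than that of penalization if and only if $b<\sqrt2$.
- The constant 1 is attained exactly when $q=2$, $a<1$ and $b=2$. The rule then coincides with Mallows' rule with probability tending to one.

We do not determine the constant on the line $a=1$. Theorem 6 below shows that it is at least 2 when $N=\lfloor(n-1)/2\rfloor$.

**2.4. Regular targets.** The loss also occurs for ordinary functions.

**Corollary 4.** *Let $h\in\mathcal H$ satisfy $B_m\sim Lm^{-r}$ with $L,r>0$. Let $q=2$ and $a,b>1$. Put*
$$\rho(x)=\frac{x^{-r}+rx}{1+r},\qquad x_b=(b-1)^{-1/(1+r)},$$
*and let $y_a>0$ solve $y^{-r}-ry=(1+r)(a-1)^{r/(1+r)}$. Then*
$$\frac{\mathbb E[\ell_{\tilde m}]}{R_n^*}\to\rho(x_b),\qquad \frac{\mathbb E[\ell_{\hat m}]}{R_n^*}\to\rho(x_b\wedge y_a).$$

Since $\rho$ decreases on $(0,1]$, penalization is at least as good whenever $b\ge2$. For $r>1$, the GL limit exceeds $2r^{r/(1+r)}/(1+r)>1$, because $y_a<r^{-1/(1+r)}$. The cubic test function of [5], with uniform design, has $r=3$, and this bound is about $1.14$. As $r\to\infty$, the two limits tend to $1$ and $a+1$.

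## 3. Case of unknown design c.d.f.

**3.1. The estimators.** As in [5], let $\hat G_n$ be the empirical c.d.f. of an independent design sample of size $n$. Replace $U_i$ by $\hat G_n(X_i)$ in $\hat h_m$, and set $\hat f_m=\hat h_m\circ\hat G_n$. This changes the variance at first order. In the definitions of $v_m$, $R_m$ and (1), we now take
$$\tau^2=\sigma^2+2\|h\|^2 .$$

**3.2. Main result.**

**Theorem 5.** *Assume $N\le n^{1/3}$, and consider only functions $h\in\mathcal C^1([0,1])$ with $h(0)=h(1)$. Then Proposition 1, Theorems 2 and 3, and Corollary 4 remain valid. The constant $C$ may also depend on $\|h'\|_\infty$.*

In this setting, [5] uses $q=2$ and $b=2a$. The optimal constant is then
$$\infty\ \text{ if }a\le\tfrac12,\qquad \frac1{2a-1}\ \text{ if }\tfrac12<a<1,\qquad 3a-1\ \text{ if }a>1 .$$
It jumps from 1 to 2 at the critical threshold. The factor 2 has a meaning: it is the smallest fixed ratio $b/a$ for which $\kappa_2(a,b)$ can approach 1.

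The simulations of [5] favour the GL rule. They use $a\le1/2$ and $b\le1$ for that rule, and a penalty four times larger for its competitor. They therefore compare two calibrations as well as two methods.

## 4. Kernel estimators

**4.1. Framework.** We take $N=\lfloor(n-1)/2\rfloor$ and treat two problems together.

- **(R)** Warped regression with $G$ known. The frequency set is $\Omega=\mathbb Z$, with counting measure, and $\tau^2=\mathbb E[Y_1^2]$.
- **(D)** Estimation of a bounded density $h$ on $\mathbb R$ from a sample $(U_i)_{i\le n}$. Here $\Omega=\mathbb R$, $Y_i=1$ and $\tau^2=1$.

Let $c$ be the Fourier transform of $h$, and $\hat c(\omega)=n^{-1}\sum_iY_ie^{-2\pi\mathrm i\omega U_i}$.

A *smooth filter* is a nonincreasing, integrable, Lipschitz function $\lambda:[0,\infty)\to[0,1]$ with $\lambda(0)=1$ and $\lambda<1$ elsewhere. We also allow $\lambda=\mathbf 1_{[0,1]}$, which gives projection estimators. Put $\lambda_m(\omega)=\lambda(|\omega|/m)$. In this section, $\hat h_m$ is the kernel estimator with bandwidth $1/m$ whose transform is $\lambda_m\hat c$. Its loss is $\ell_m=\|\hat h_m-h\|^2$, and its variance term is
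$$v_m^\lambda=\frac{\tau^2}n\int_\Omega\lambda_m^2 .$$

Let $\hat h_{m,m'}$ be either $\hat h_{m\wedge m'}$, as in [10], or the function with transform $\lambda_m\lambda_{m'}\hat c$, as in [7]. A *majorant rule* minimizes $A(m)+W(m)$ over $\mathcal M_n$, where
$$A(m)=\max_{m'}\big(\|\hat h_{m'}-\hat h_{m,m'}\|^q-V(m,m')^{q/2}\big)_+ .$$
We require only that $V(m,m')\ge v^\lambda_{m'}$ and that $W$ be strictly increasing. Both may depend on the data, and even on $h$.

**4.2. Main result.** Set $\psi=2\lambda-\lambda^2$ and $J=\int_0^\infty\lambda^2$. For a smooth filter, define
$$P(s)=\int_0^\infty\Big(\frac{1-\lambda(x/s)}{1-\lambda(x)}\Big)^2\psi(x)\,dx+sJ,\qquad \Gamma(\lambda)=\frac{P(1)}{\inf_{s>1}P(s)} .$$
Set also $\Gamma(\mathbf 1_{[0,1]})=2$.

**Theorem 6.** *We have $\Gamma(\lambda)>1$. In both (R) and (D), for every $\Gamma'<\Gamma(\lambda)$, there is a bounded continuous target $h$ such that every majorant rule satisfies*
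$$\limsup_{n\to\infty}\frac{\mathbb E[\ell_{\hat m}]}{\min_m\mathbb E[\ell_m]}>\Gamma' .$$

Along the sample sizes used in the proof, the excess risk is at least of order $n^{-1/21}$. The usual remainder terms cannot absorb it.

**4.3. Examples.** For the Laplace kernel, $\lambda(x)=1/(1+x^2)$. Then $P(s)=\pi(1+s^2)^2/(4s^3)$, so $\Gamma=3\sqrt3/4$.

For the Gaussian kernel, $\lambda(x)=e^{-x^2}$ and $P(1)=\sqrt\pi$. The inequality $(1+e^{-x^2/2})^{-2}\le e^{x^2/2}/4$ gives
$$P(\sqrt2)\le\frac{\sqrt\pi}2\Big(1+\frac{2\sqrt2-\sqrt{2/3}}4\Big),\qquad\text{so }\Gamma>1.33 .$$

For smooth filters, $\Gamma(\lambda)$ is only claimed to be a lower bound on the oracle constant.

## 5. Proofs of the main results

Constants denoted by $C$ do not depend on $n$ or $m$.

### 5.1. A key result

Write $Q_m\prec w_m$ if, for every $\eta>0$,
$$\mathbb E\max_{m\in\mathcal M_n}(|Q_m|-\eta w_m)_+\le C_\eta/n .$$
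This relation is stable under sums. Moreover, $Q_m\prec v_m$ implies $\sqrt{R_m|Q_m|}\prec R_m$.

**Proposition 7.** *In the settings of Sections 2 and 3, there is a random variable $\Lambda$ such that $T_m=\Lambda+\gamma(m)$ satisfies*
$$T_m-(B_m-v_m)\prec R_m,\qquad \ell_m-R_m\prec R_m .$$

Thus, for each $\eta>0$, there is $\xi\ge0$ with $\mathbb E\xi\le C/n$ such that, for all $m$,
$$|T_m-B_m+v_m|\le\eta R_m+\xi,\qquad|\ell_m-R_m|\le\eta R_m+\xi .\tag{2}$$
For $h\in\mathcal H$, it follows that
$$\max_m\frac{|T_m-B_m+v_m|+|\ell_m-R_m|}{R_m}\to0\quad\text{in }L^1.\tag{3}$$
In particular $R_n^*\sim\min_m\mathbb E[\ell_m]$.

We first prove a moment bound. On the circle or on the line, let $S$ be the space of real square-integrable functions with frequencies in $[-x,x]$, where $x\ge1$. Let $K$ be its projection kernel and $D=K(0)=\|K\|^2$. Then $\|t\|_\infty^2\le D\|t\|^2$ on $S$.

**Lemma 8.** *Let $(U_i,Y_i)_{i\le n'}$ be independent pairs, with $n'\le2n$. Put $p_i=\mathbb E[Y_iK(\cdot-U_i)]$. Assume that $\mathbb E[Y_i^4|U_i]\le C$, that $\|p_i\|\le C$, and that $\sum_i\mathbb E[t(U_i)^2]\le Cn\|t\|^2$ on $S$. Define*
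$$z=\frac1n\sum_i\big(Y_iK(\cdot-U_i)-p_i\big),\qquad\hat\tau^2=\frac1n\sum_iY_i^2 .$$
*Then, for $t\in S$,*
$$\mathbb E\langle z,t\rangle^4\le\frac C{n^2}\Big(1+\frac Dn\Big)\|t\|^4,\qquad \mathbb E\|z\|^4\le\frac{CD^2}{n^2},\qquad \mathbb E\big(n\|z\|^2-D\hat\tau^2\big)^4\le CD^2\Big(1+\frac Dn\Big).$$

*Proof.* Let $\chi_i=Y_iK(\cdot-U_i)-p_i$ and $s_I=\sum_{i\in I}\chi_i$. The assumptions give
$$\sum_i\mathbb E\langle\chi_i,t\rangle^2\le Cn\|t\|^2,\qquad\sum_i\mathbb E\langle\chi_i,t\rangle^4\le CnD\|t\|^4,\qquad\mathbb E\|\chi_i\|^4\le CD^2 .$$
Expanding fourth powers, we get for every $I$
$$\mathbb E\langle s_I,t\rangle^4\le C(n^2+nD)\|t\|^4,\qquad\mathbb E\|s_I\|^4\le Cn^2D^2 .$$
This proves the first two bounds.

Next, $\|\chi_i\|^2-DY_i^2=\|p_i\|^2-2Y_ip_i(U_i)$ has $L^4$ norm at most $C\sqrt D$. For the remaining terms we use the standard decoupling identity: $\sum_{i\ne l}\langle\chi_i,\chi_l\rangle$ is four times the average of $\langle s_I,s_{I^c}\rangle$ over all subsets $I$. Conditioning on $s_{I^c}$ gives $\mathbb E\langle s_I,s_{I^c}\rangle^4\le C(n^2+nD)n^2D^2$. Jensen's inequality yields the third bound. □

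**Proof of Proposition 7, $G$ known.** Let $z=\hat h_N-h_N$, and let $Z_m$ be the squared norm of its projection on $S_m$. Put $L_m=\langle h_N-h_m,z\rangle$ and $\Lambda=\|h\|^2+2\langle h_N,z\rangle$. Then
$$T_m=B_m-Z_m+2L_m,\qquad\|\hat h_m-h\|^2=B_m+Z_m .\tag{4}$$
Since $\ell_m=\|\hat h_m-h\|^2$, it suffices to prove $Z_m-v_m\prec v_m$ and $L_m\prec R_m$.

Let $\mathcal G$ consist of $N$ and the perfect squares in $\mathcal M_n$. Then $\sum_{m\in\mathcal G}D_m^{-1}\le C$. If $m^-\le m\le m^+$ are the nearest points of $\mathcal G$, then $v_{m^+}-v_{m^-}\le C\sqrt{D_m}/n\prec v_m$.

Write $Z_m-v_m=\Theta_m/n+(\hat\tau^2-\tau^2)D_m/n$. The second term is $\prec v_m$, because $D_m\le n$ and $\mathbb E(\hat\tau^2-\tau^2)^2\le C/n$. For the first, Lemma 8 gives
$$\sum_{m\in\mathcal G}\mathbb E(|\Theta_m|-\eta D_m)_+\le\sum_{m\in\mathcal G}\frac{CD_m^2}{\eta^3D_m^3}\le C_\eta .$$
Since $Z_{m^-}\le Z_m\le Z_{m^+}$, we obtain $Z_m-v_m\prec v_m$ and $Z_{m^+}-Z_m\prec v_m$.

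Let $u_m=(h_N-h_m)/\|h_N-h_m\|$, with $0/0=0$. By Lemma 8 again,
$$\sum_{m\in\mathcal G}\mathbb E\big(\langle u_m,z\rangle^2-\eta v_m\big)_+\le\sum_{m\in\mathcal G}\frac C{n^2\eta v_m}\le\frac{C_\eta}n .$$
Hence $|L_m|\le\sqrt{B_m}\big(|\langle u_{m^+},z\rangle|+\sqrt{Z_{m^+}-Z_m}\big)\prec R_m$. □

**Proof of Proposition 7, $G$ unknown.** Write $\hat G_n=\hat U\circ G$, where $\hat U$ is a uniform empirical c.d.f. Let $\delta=\sup_{[0,1]}|\hat U-\mathrm{id}|$. The inequality of [6] gives $\mathbb E\delta^p\le C_pn^{-p/2}$ for all $p$. For a periodic, absolutely continuous $t$, the Cauchy-Schwarz inequality gives
$$\|t\circ\hat U-t\|^2\le2\delta^2\|t'\|^2 .\tag{5}$$
In particular $\|t\circ\hat U\|\le C(1+N\delta)\|t\|$ on $S_N$.

Enlarging the probability space, write the spacings of the auxiliary uniform sample as $E_i/\Sigma$, $0\le i\le n$. Here the $E_i$ are independent standard exponential variables and $\Sigma=\sum_iE_i$. Then
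$$I(t):=\int_0^1(ht)\circ\hat U=\frac1\Sigma\sum_{i=0}^nE_i\,(ht)(i/n).$$
For $t\in S_N$, we have $\langle\hat h_N-h_N,t\rangle=\langle z+\Delta_1+\Delta_2+\Delta_3,t\rangle$, where these elements of $S_N$ are defined by
$$\begin{aligned}
\langle z,t\rangle&=\frac1n\sum_{i=1}^nY_it(U_i)-\int ht+\frac1n\sum_{i=1}^n(E_i-1)(ht)(i/n),\\
\langle\Delta_1,t\rangle&=\frac1n\sum_{i=1}^nY_i\,(t\circ\hat U-t)(U_i)-\int h\,(t\circ\hat U-t),\\
\langle\Delta_2,t\rangle&=\int(h-h\circ\hat U)\,(t\circ\hat U)+\Big(1-\frac\Sigma n\Big)I(t),\\
\langle\Delta_3,t\rangle&=\frac{E_0}n(ht)(0)+\frac1n\sum_{i=1}^n(ht)(i/n)-\int ht .
\end{aligned}$$
Summing conditional variances over the basis gives $\mathbb E[\|\Delta_1\|^2\,|\,\hat U]\le CN^3\delta^2/n\le C\delta^2$. The Riemann sum error is at most $\|(ht)'\|/n$, so
$$\|\Delta_2\|\le C(1+N\delta)(\delta+|1-\Sigma/n|),\qquad\|\Delta_3\|\le C(1+E_0)N/n .$$
By Hölder's inequality, $\Delta=\Delta_1+\Delta_2+\Delta_3$ satisfies
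$$\mathbb E\big[(1+N\delta)^2\|\Delta\|^2\big]\le C/n .\tag{6}$$

Lemma 8 applies to $z$, with the $n$ additional pairs $(U_{n+i},Y_{n+i})=(i/n,(E_i-1)h(i/n))$. Indeed $p_{n+i}=0$, and $\sum_{i=1}^nt(i/n)^2=n\|t\|^2$ on $S_N$. Moreover $\mathbb E\hat\tau^2=\sigma^2+2\|h\|^2+O(1/n)$, so again $\mathbb E(\hat\tau^2-\tau^2)^2\le C/n$.

The preceding proof therefore gives $Z_m-v_m\prec v_m$ and $L_m\prec R_m$ for $z$. By (6), these relations persist when $z$ is replaced by $z+\Delta$. After this replacement, (4) holds.

Finally, $\|h_N'\|\le\|h'\|$ because $h(0)=h(1)$. By (5), (6) and Lemma 8,
$$\mathbb E\max_m\|\hat h_m\circ\hat U-\hat h_m\|^2\le C\,\mathbb E\big[\delta^2(1+N^2\|z+\Delta\|^2)\big]\le C\Big(\frac1n+\frac{N^3}{n^2}\Big)\le\frac Cn .$$
As $\ell_m=\|\hat h_m\circ\hat U-h\|^2$, this gives $\ell_m-\|\hat h_m-h\|^2\prec R_m$. □

Sections 5.2 to 5.5 use only Proposition 7 and the identity
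$$\|\hat h_{m'}-\hat h_{m\wedge m'}\|^2=(T_m-T_{m'})_+ .\tag{7}$$
They therefore also prove Theorem 5.

### 5.2. Proof of Proposition 1

By (7), $A(m)=(\gamma(m)-\gamma_a)_+$, which gives the formula. The resulting criterion is the penalized criterion plus $(\gamma_a-\gamma(m))_+$. This extra term is nonnegative and nondecreasing in $m$, and the two other assertions follow. □

From now on, $\mu=\min_m(T_m+av_m)$. For $q=2$, the criterion is $\max(T_m,\mu)+bv_m$, up to an additive constant.

### 5.3. Proof of Theorem 2

Define
$$\phi(x)=\big(a^{q/2}+b^{q/2}(1-x^{q/2})\big)^{2/q}+2x-1,\qquad0\le x\le1 .$$
This is a convex function of $x^{q/2}$. Its maximum is thus $\kappa=\max\{\phi(0),\phi(1)\}$, which equals $\kappa_q(a,b)$ for $a>1$.

**Lemma 9.** *Let $(T_m)$ be nonincreasing and $(v_m)$ positive and increasing, with $T_m\ge-v_m$. Let $a\ge1$, and define $\hat m$ by (1) and (7). Then:*

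*(i) if $\hat m>1$, then $T_{\hat m-1}>0$;*

*(ii) if $m\ge\hat m$, then $T_{\hat m}+2v_{\hat m}\le\kappa(T_m+2v_m)$.*

*Proof.* (i) Minimality forces $A(\hat m-1)>0$. Hence $T_{\hat m-1}>T_{m'}+av_{m'}\ge0$ for some $m'$.

(ii) Rescale so that $v_m=1$. Put $x=v_{\hat m}$, $T=T_m\ge-1$ and $d=T_{\hat m}-T$. Note that $\kappa\ge2$. We must show that
$$d+2x\le(\kappa-1)T+2\kappa .\tag{8}$$
The right side is at least $\kappa+1$.

If $q=2$, then $T_{\hat m}+bx\le\max(T,\mu)+b\le T+a+b$. Thus $d+2x\le\phi(x)+1$, and (8) holds.

Let $q=1$. Put $\alpha=\sqrt a$, $t=A(m)$ and $u=\sqrt b\,(1-\sqrt x)$. Then $A(\hat m)\le t+u$ and $(\alpha+u)^2+2x\le\kappa+1$. Comparing $\hat m$ with $m$ gives $d\le(\alpha+u+t)^2$, so
$$d+2x\le\kappa+1+t^2+2t(\alpha+u).\tag{9}$$
This settles the case $t=0$.

If $t>0$, let $m'>m$ attain $A(m)$, and put $y=\sqrt{av_{m'}}\ge\alpha$. Then
$$T=T_{m'}+(t+y)^2\ge t^2+2ty .$$
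If $\alpha+u\le(\kappa-1)y$, then (9) implies (8).

Otherwise, $y<\alpha+u$ and $u>(\kappa-2)\alpha\ge\kappa-2\ge(1+u)^2-3$. The latter forces $u<1\le y$. Comparing $\hat m$ with $m'$ now gives
$$d\le(t+u+y)^2-(t+y)^2\le T+u^2+2u(\alpha+u).$$
Hence $d+2x\le T+\kappa+1-a+2u^2\le T+2\kappa$. Since $T\ge0$, (8) follows. □

**Case $a>1$.** Use (2) with $\eta<\min(1,a-1)$. The rule is unchanged if we replace $(T_m,v_m,a,b)$ by
$$T'_m=T_m+\xi,\qquad v'_m=(1+\eta)v_m,\qquad a'=\frac a{1+\eta},\qquad b'=\frac b{1+\eta}.$$
Then $T'_m\ge-v'_m$ and $\kappa_q(a',b')\le\kappa$. Also
$$(1-\eta)R_m\le T'_m+2v'_m\le(1+3\eta)R_m+2\xi .$$

Fix $m$. If $\hat m\le m$, Lemma 9(ii) gives $(1-\eta)R_{\hat m}\le\kappa((1+3\eta)R_m+2\xi)$. If $\hat m>m$, Lemma 9(i) gives
$$0<T'_{\hat m-1}\le(1+\eta)B_m-(1-\eta)v_{\hat m-1}+2\xi ,$$
so $R_{\hat m}\le2(B_m+\xi)/(1-\eta)+2\tau^2/n$. In both cases, (2) yields
$$\ell_{\hat m}\vee R_{\hat m}\le\big(\kappa_q(a,b)+O(\eta)\big)R_m+C(\xi+1/n).\tag{10}$$

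**Case $q=2$, $a<1<b$.** We have
$$T_{\hat m}+bv_{\hat m}\le\max(T_m,T_N+av_N)+bv_m .$$
If $a=0$, the maximum is $T_m$. If $a>0$, take $\eta\le(1-a)/2$ and $v_m\le(1-a)v_N/2$. Then (2) gives $T_N+av_N\le(1+\eta)B_m-v_m+\xi$. In either case,
$$\big(\min(1,b-1)-\eta\big)R_{\hat m}\le\big(\max(1,b-1)+\eta\big)R_m+2\xi .$$
So (10) holds again for small $\eta$. Taking expectations in (10) proves the theorem. □

### 5.4. Proof of Theorem 3

For $h\in\mathcal H$, the minimizer of $R_m$ is $o(N)$. The upper bound thus follows from Theorem 2.

Let $q=2$ and $a<1<b$. By (3) and (10), $T_{\tilde m}=O_P(R_n^*)=o_P(v_N)$, whereas $\mu\le-(1-a-o_P(1))v_N$. Proposition 1 gives $\mathbb P(\hat m=\tilde m)\to1$.

**The extremal functions.** Fix $\theta\in(0,1)$ and $M>0$. For large $i$, put $k_i=\lceil\theta^{-i}\rceil$. Choose $\beta_i>0$ so small that $\beta_i\le\min(\beta_{i-1}/i,e^{-k_i})$, and that $N_n\ge ik_i$ for all $n\ge1/\beta_i$. Define
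$$h(u)=\sum_i\sqrt{2\beta_i}\cos(2\pi k_iu).$$
This function is periodic and $\mathcal C^\infty$. It is not a trigonometric polynomial, and $nR_n^*\le nR_{k_i}\le Ck_i$ for $1/\beta_i\le n<1/\beta_{i+1}$. Hence $h\in\mathcal H$.

We work along $n=\lceil M\tau^2D_{k_i}/\beta_i\rceil$, and write $j=k_{i-1}$, $k=k_i$, $w=v_k$. Then $v_j/w\to\theta$ and $v_N/w\to\infty$. Uniformly in each range,
$$\frac{B_m}w\to\begin{cases}\infty&\text{for }m<j,\\M&\text{for }j\le m<k,\\0&\text{for }m\ge k.\end{cases}$$
Therefore $R_n^*/w\to\min(1,M+\theta)$, and $R_m\ge(M+\theta-o(1))w$ for $m<k$. We argue on events of probability tending to one on which the maximum in (3) is $o(1)$. This suffices to bound the risk from below.

**Case $a>1$.** Choose $M$ with $2\theta<M+\theta<\phi(\theta)$. For $m'>k$, we have $T_k-T_{m'}\le(1+o(1))v_{m'}$. So $A(k)=0$ and $\hat m\le k$.

The indices $m'<k$ contribute nothing to $A(j)$. For $m'\ge k$ and $y=v_{m'}/w\ge1$,
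$$T_j-T_{m'}\le w\big(M-\theta+(1+o(1))y\big).$$
For $1\le a'<a$, the function $(M-\theta+a'y)^{q/2}-(ay)^{q/2}$ decreases in $y$. Hence
$$w^{-q/2}A(j)\le\big((M-\theta+1)^{q/2}-a^{q/2}\big)_++o(1).$$
By the choice of $M$, the limit is less than $b^{q/2}(1-\theta^{q/2})$. So the criterion is smaller at $j$ than at $k$, and $\hat m<k$.

The limiting risk ratio is thus at least $M+\theta$. The supremum over $M$ and $\theta$ is $\sup\phi=\kappa_q(a,b)$.

**Case $a<1$, $q=2$.** Here $\mu/w\to-\infty$. The criterion is at least $T_m+bv_m$, with equality at $j$ and $k$.

Suppose that $b>1$ and $M<(b-1)(1-\theta)$. The criterion at $j$ is $(M+(b-1)\theta+o(1))w$, while it is at least $(b-1-o(1))w$ for $m\ge k$. So $\hat m<k$, and the ratio is at least $M$. Letting $\theta\to0$ gives the lower bound $b-1$.

Suppose instead that $M>(b-1)_+$. For $m<k$, the criterion is at least $(M-(1-b)_+-o(1))w$. This exceeds its value $(b-1+o(1))w$ at $k$. So $\hat m\ge k$, and the ratio is at least $1/(M+\theta)$. This gives the lower bound $1/(b-1)_+$.

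**Case $a<1$, $q=1$.** Comparison with $N$ shows that $A(j)/\sqrt w\to\infty$. Let $m'$ attain $A(j)$. Uniformly over $m\ge k$ with $v_m\le Mw$,
$$A(j)-A(m)\le\sqrt{T_j-T_{m'}}-\sqrt{(T_m-T_{m'})_+}\le\frac{T_j-T_m}{A(j)}=o(\sqrt w).$$
On the other hand, $\sqrt{v_m}-\sqrt{v_j}\ge(1-\sqrt\theta-o(1))\sqrt w$. So none of these indices is selected, and $R_{\hat m}\ge(M-o(1))w$. Since $M$ is arbitrary, the supremum is infinite. □

### 5.5. Proof of Corollary 4

Let $m_n=(rLn/(2\tau^2))^{1/(1+r)}$ and $w=Lm_n^{-r}$. Since $h\in\mathcal H$, we have $m_n=o(N)$ and $R_n^*\sim(1+r)w$. By (3), uniformly for $x=m/m_n$ in compact subsets of $(0,\infty)$,
$$T_m/w=x^{-r}-rx+o_P(1),\qquad\ell_m/R_n^*=\rho(x)+o_P(1).$$
Also by (3), $\mu/w$ tends in probability to $\mu_0=(1+r)(a-1)^{r/(1+r)}$.

The limiting criteria are therefore $x^{-r}+(b-1)rx$ and $\max(x^{-r}-rx,\mu_0)+brx$. Their unique minimizers are $x_b$ and $x_b\wedge y_a$. By (10), $\tilde m/m_n$ and $\hat m/m_n$ are tight in $(0,\infty)$, so they converge in probability to these minimizers. The expectations converge too, by (10) and $\mathbb E\xi=o(R_n^*)$. □

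### 5.6. Proof of Theorem 6

For a finitely supported measure $\nu=\sum_p\nu_p\delta_{x_p}$, with $0<x_1<x_2<\cdots$, put
$$P_\nu(s)=\int(1-\lambda(x/s))^2\,d\nu(x)+sJ .$$

**Lemma 10.** *We have $\Gamma(\lambda)>1$. For $\Gamma'<\Gamma(\lambda)$, there exist such a measure $\nu$, a number $\vartheta<1$ and $s^*>1$, with $\lambda$ continuous at all the points $x_p$ and $x_p/s^*$, such that*
$$\int_{(0,y]}(1-\lambda)^2d\nu\le\vartheta\int_0^y\psi\quad\text{for all }y>0,\qquad\inf_{s\le1}P_\nu(s)>\Gamma'P_\nu(s^*).\tag{11}$$

*Proof.* For $\lambda=\mathbf 1_{[0,1]}$, take $\nu=2\delta_{1-\eta}+(1-\eta)\delta_{1+\eta}$, $\vartheta=1-\eta$ and $s^*=1+2\eta$, with $\eta$ small. Then $\inf_{s\le1}P_\nu(s)=2-2\eta$ and $P_\nu(s^*)=1+2\eta$.

Let $\lambda$ be smooth, and put $\varpi=\psi/(1-\psi)$. Since $1-\psi=(1-\lambda)^2$,
$$P(s)=\int_0^\infty\big[(1-\lambda(x/s))^2\varpi(x)+\lambda(x/s)^2\big]dx .$$
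The function $l\mapsto(1-l)^2\varpi+l^2$ decreases on $[0,\psi]$, and $\lambda\le\psi$. Hence $P(s)\ge P(1)$ for $s\le1$. Fatou's lemma and the inequality $\varpi(1-\lambda)\ge2\lambda$ give
$$\liminf_{s\downarrow1}\frac{P(1)-P(s)}{s-1}\ge\int_0^\infty4x\lambda|\lambda'|\,dx-J=J>0 .$$
So $\Gamma(\lambda)>1$.

Choose $s^*>1$ with $P(1)>\Gamma'P(s^*)$. Restrict the measure $(1-\eta)\psi(x)dx$ to $(0,1/\eta]$, and move its mass by rounding $x$ up to a multiple of $\eta$. Multiply the result by $(1-\lambda)^{-2}$ to obtain $\nu$. The first part of (11) holds with $\vartheta=1-\eta$.

As $\eta\to0$, dominated convergence gives $P_\nu(s^*)\to P(s^*)$. Fatou's lemma gives $\liminf P_\nu(s)\ge P(s)\ge P(1)$ for each $s\le1$. Since $P_\nu(s)-sJ$ is nonincreasing, a finite grid makes the lower bound $P(1)$ uniform over $s\le1$. □

**The target.** Take $\nu$ from Lemma 10. Let $k_{i+1}=k_i^5$, $\beta_i=k_i^{-1/20}$ and
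$$H(u)=1+\sum_{i\ge1}\sum_p\sqrt{2\nu_p\beta_i}\,\cos(2\pi\lfloor x_pk_i\rfloor u).$$
For a large integer $k_1$, the frequencies are distinct and nonzero, and $1/2\le H\le3/2$.

In (R), take $h=H$ and $n=\lceil2\tau^2k_i/\beta_i\rceil$. In (D), let $f_0$ be the density with transform $(1-2|\omega|)_+$, so that $\|f_0\|^2=1/3$. Take $h=f_0H$, which is a density, and $n=\lceil6k_i/\beta_i\rceil$.

Write $k=k_i$, $w=2\tau^2k/n$, $x_0=k^{1/4}$ and $\bar c=c\,\mathbf 1_{|\omega|>x_0}$. Then $n\asymp k^{21/20}$. In both problems, as $i\to\infty$:

- $\bar c$ vanishes for $|\omega|<x_1k-2$, and $\int|\bar c|\le C\sqrt w$;
- $|\bar c|^2$ has mass $(\nu_p+o(1))w$ on $\{||\omega|-x_pk|\le2\}$, and mass $o(w)$ outside these sets.

Put $z=\hat c-c$. Since $\mathbb E|z(\omega)|^2\le\tau^2/n$ and $nw\to\infty$,
$$\int|\bar c|\,|z|=o_P(w).\tag{12}$$

Let $Z(x)=\int_{|\omega|\le x}|z|^2$ and $v(x)=\int_{|\omega|\le x}\tau^2/n$. At $x=l^2$, the third moment bound of Lemma 8 is at most $Cl^6$, and $\sum_ll^6/(l^{9/5})^4<\infty$. Interpolating between squares by monotonicity, we find $\zeta=O_P(1)$ such that
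$$|Z(x)-v(x)|\le\zeta\,(x^{-1/10}+n^{-1/2})\,v(x)\qquad\text{for all }x\ge1 .\tag{13}$$

**Step 1: $\hat m\le k$ with probability tending to one.** Define
$$F(x)=\int_{|\omega|\le x}(1-\lambda_k)^2|\hat c|^2 .$$
We claim that, for some $\eta_0\in(0,1/2)$ and with probability tending to one,
$$F(x)\le(1+C\zeta k^{-1/10})\,v(x)-\eta_0\,v(x\wedge k)\qquad\text{for all }x\ge0 .\tag{14}$$

For $|\omega|\le x_0$, we have $(1-\lambda_k)^2\le Ck^{-3/2}=o(1/n)$. Also $\sup|\hat c|=O_P(1)$. So $F(x)=o_P(1)v(x)$ uniformly for $x\le x_0$.

For $x>x_0$, expand $|\hat c|^2=|z+\bar c|^2$ on $\{x_0<|\omega|\le x\}$. The weight $(1-\lambda_k)^2=1-\psi(|\omega|/k)$ is monotone in $|\omega|$ and lies in $[0,1]$. Integration by parts and (13) bound the contribution of $|z|^2$ by
$$v(x)-w\int_0^{x/k}\psi+\frac Cn+C\zeta(x^{-1/10}+n^{-1/2})v(x).$$
The last two terms are at most $o_P(1)v(x\wedge k)+C\zeta k^{-1/10}v(x)$, uniformly for $x>x_0$.

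The terms involving $\bar c$ vanish if $x<x_1k-2$. Otherwise, by (11) and (12), they sum to at most $\vartheta w\int_0^{x/k}\psi+o_P(w)$. Since $\vartheta<1$ and $\int_0^y\psi\ge(y\wedge1)\int_0^1\psi$, (14) follows.

Now $\lambda_{m'}^2$ is a probability mixture of the indicators $\mathbf 1_{|\omega|\le x}$. Averaging (14) gives, for some $\eta_1>0$ and all $m'\le N$,
$$\int\lambda_{m'}^2(1-\lambda_k)^2|\hat c|^2\le v_{m'}^\lambda+C\zeta k^{-1/10}\frac{m'}n-\eta_1\frac{m'\wedge k}n .$$
Since $m'/(m'\wedge k)\le Ck^{1/20}$, with probability tending to one the right side is at most $v^\lambda_{m'}$ for all $m'$.

The left side bounds $\|\hat h_{m'}-\hat h_{k,m'}\|^2$ for both auxiliary estimators. Indeed $0\le\lambda_{m'}-\lambda_k\le\lambda_{m'}(1-\lambda_k)$ when $m'\ge k$. Hence $A(k)=0$. As $W$ is strictly increasing, $\hat m\le k$.

**Step 2: the loss for $m\le k$.** By (12), uniformly in $m$,
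$$\ell_m\ge\int_{|\omega|>x_0}\lambda_m^2|z|^2+\int(1-\lambda_m)^2|\bar c|^2-o_P(w).$$
The first integral is nondecreasing in $m$, and the second is nonincreasing.

At the real index $m=sk$, the first equals $(sJ+o_P(1))w$, by (13). The second equals $(P_\nu(s)-sJ+o(1))w$, provided $\lambda$ is continuous at the points $x_p/s$. This condition holds at $s=1$ and excludes at most finitely many values of $s$. Using arbitrarily fine finite grids of $(0,1]$, we obtain
$$\min_{m\le k}\ell_m\ge\Big(\inf_{s\le1}P_\nu(s)-o_P(1)\Big)w .$$
With Step 1, this gives $\mathbb E[\ell_{\hat m}]\ge(\inf_{s\le1}P_\nu(s)-o(1))w$.

**Step 3: the oracle.** The index $m=\lfloor s^*k\rfloor$ belongs to $\mathcal M_n$ for large $i$. The frequencies $|\omega|\le x_0$ contribute $O(k^{-3/2})=o(w)$ to its squared bias. Therefore
$$\mathbb E[\ell_m]\le v^\lambda_m+\int(1-\lambda_m)^2|c|^2=(P_\nu(s^*)+o(1))w .$$
The second inequality in (11) concludes the proof. □
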